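\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OMCS}{\textsf{OMcS}}
\newcommand{\PF}{\textsf{PF}}

\title{Online Multi-Class Selection in Random Order\\ with Optimal Group Fairness Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online multi-class selection when agents arrive in uniformly random order. Agents may belong to several classes and request several indivisible resources, and the allocation should be proportionally fair across classes. In adversarial order, every guarantee deteriorates with the number of classes and the range of the valuations. We show that in random order the optimal guarantee is exactly $4$. The algorithm needs no predictions, distributional knowledge or bounds on valuations, and it applies to XOS combinatorial auctions. The optimal guarantee tends to $2$ as inventories grow, and it equals $e$ for a single unit. The guarantee of $4$ extends to linear matroid constraints, and a guarantee of $8$ holds for submodular class utilities. The main tool is an averaging inequality: the Nash-optimal allocation of a random sample can be arbitrarily unfair, but its expectation is always approximately fair.
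\end{abstract}

\section{Introduction}

When scarce resources are allocated to arriving agents, maximizing total value can leave entire groups unserved. \emph{Proportional fairness} is a standard remedy. It requires that no other allocation increase the utilities of the groups by more than a factor $\beta$ on average. It implies a $\beta$-approximation of both the core and the Nash social welfare \cite{BGH}.

Zargari, Nekouyan, Hallett, Sun and Tan \cite{ZNH} introduced the Online Multi-class Selection (\OMCS) problem to study this objective for $K$ overlapping classes. For one resource and valuations in $[1,\theta]$, they obtain $\beta=\frac{K+1}{2}(1+\ln\theta)$. Some dependence on $K$ and $\theta$ is necessary in adversarial order: $\beta=\Omega(\log K)$ even for unit valuations, and $\beta=\Omega(T/B)$ for $T$ agents, $B$ units and unrestricted valuations \cite{BGH}. They close with two questions. What can be achieved under random-order or i.i.d.\ arrivals? And what can be achieved with several resources, as in combinatorial auctions, fractionally and integrally?

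The natural approach in random order is to estimate the utility of each class from a sample and then maximize a reweighted objective. This fails without regularity assumptions. There may be far more classes than agents, and almost all the utility of a class may come from one agent that the sample misses. Such classes cannot be ignored, since a single class with zero expected utility can make $\beta$ infinite.

This paper answers both questions with constant guarantees and matching lower bounds. The algorithm never estimates the utility of any class.

\subsection{Our Contributions}
Our main result is that the optimal guarantee for multi-resource \OMCS{} in random order is exactly $4$. We give an integral algorithm that is $4$-proportionally fair against all fractional allocations, for any numbers of classes and resources and any nonnegative valuations (Theorem~\ref{thm:four}). No algorithm does better, even with divisible resources (Theorem~\ref{thm:lower}). When all inventories are large, the optimal guarantee tends to $2$ (Theorem~\ref{thm:large}). For a single unit it is $e$ (Corollary~\ref{cor:single}). The corresponding ratios for total value are $e$, $1$ and $e$, so these results determine the additional cost of fairness in each regime.

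The guarantee of $4$ also holds when each resource is constrained by a linear matroid, which covers nested caps on groups (Theorem~\ref{thm:matroid}). For monotone submodular class utilities, which cover utilities that saturate at a quota, we obtain $8$ (Theorem~\ref{thm:submodular}).

The upper bounds rest on Lemma~\ref{lem:average}. If each agent lies in a random sample with probability $p$, then the \emph{expected} Nash optimum of the sample is $p^{-2}$-proportionally fair for the whole instance. The lower bound forces two losses at once. The algorithm does not know which agent a resource should go to, and it does not know which classes actually depend on that agent.

\subsection{Related Work}

\noindent\textbf{Online selection.}
The secretary problem \cite{Dyn} has optimal ratio $e$, even for expected value and unknown i.i.d.\ inputs \cite{CDFS}. Kesselheim et al.\ obtained ratio $e$ for matching and combinatorial auctions \cite{KRTV13}, and ratio $1+o(1)$ for large inventories \cite{KRTV14}, by re-solving the offline problem on each prefix. Our algorithm uses their template and their backward analysis of availability. For submodular utilities we also use the backward analysis of Kesselheim and T\"onnis \cite{KT}. The matroid secretary conjecture was recently proved by Singla \cite{Sin}, and its strong form for linear matroids by B\'erczi et al.\ \cite{BDL}. These results concern a single objective.

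\medskip\noindent\textbf{Online rounding.}
Lossless online rounding is possible for one resource \cite{NSW,ZNH}, but not for bipartite matchings \cite{NSW}. For budgeted allocation in adversarial order, integrality even lowers the optimal competitive ratio \cite{PZ}. In our setting the optimal fractional and integral guarantees coincide. Our rounding for linear matroids uses the subspace invariant and uncrossing method of \cite{BDL}.

\medskip\noindent\textbf{Online fair allocation.}
The closest works are \cite{ZNH} and \cite{BGH}. The latter obtains logarithmic guarantees for divisible public goods in adversarial order, using predictions when valuations are not binary. Under stochastic arrivals, Agrawal and Devanur \cite{AD} and Yang, Kumar and Kroer \cite{YKK} prove regret bounds for concave welfare functions, and Halpern, Manohara and Psomas \cite{HMP} study prophet inequalities beyond utilitarian welfare. We are not aware of an earlier proportional fairness guarantee for \OMCS{} that is independent of both the number of classes and the range of valuations.

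\section{Problem Formulation and Preliminaries}

\subsection{\OMCS: Problem Statement and Assumptions}
There are $K$ classes, $T$ agents and $m$ resources. Resource $k$ has an integer inventory $B_k\ge1$. Each agent $i$ has a finite menu of \emph{options}. The seller selects at most one option $a$ for the agent and gives it at most one unit of each resource. Giving it resource $k$ under option $a$ yields utility $v_{i,a,k,j}\ge0$ to class $j$. We call the triple $(i,a,k)$ a \emph{piece}.

A \emph{fractional allocation} is a vector $\mathbf x$ for which some $\mathbf y$ satisfies
\begin{equation}\label{eq:lp}
0\le x_{i,a,k}\le y_{i,a},\qquad \sum_a y_{i,a}\le1,\qquad \sum_{i,a}x_{i,a,k}\le B_k .
\end{equation}
It is \emph{integral} if all entries are $0$ or $1$. The utility of class $j$ is $U_j(\mathbf x)=\sum_{i,a,k}v_{i,a,k,j}\,x_{i,a,k}$. The model includes the following cases.
\begin{itemize}
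\item With one resource, one option, and utilities $v_i\one\{j\in\mathcal J_i\}$ for a label set $\mathcal J_i$, it is the problem of \cite{ZNH}.
\item With one option for each additive clause of a valuation, it is an XOS combinatorial auction with multi-labeled bidders.
\item With one option for each label, a multi-labeled agent is credited to one of its classes, chosen by the seller.
\end{itemize}
An adversary fixes the agents, which then arrive in uniformly random order. The seller knows $K$, $T$ and the inventories. It sees an agent's menu on arrival and must decide irrevocably. Conditioning on the multiset of agents shows that this model also covers i.i.d.\ arrivals from an unknown distribution. We assume $T\ge2$, since the case $T=1$ is an offline problem.

\subsection{Fairness Metric}
Throughout, $0/0=0$, and $c/0=\infty$ for $c>0$.

\begin{definition}[$\beta$-Proportional Fairness]
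An algorithm with output $\mathbf x$ is $\beta$-\PF{} if, on every instance and for every fractional allocation $\mathbf w$,
\[
\frac1K\sum_{j\in[K]}\frac{U_j(\mathbf w)}{\E[U_j(\mathbf x)]}\le\beta .
\]
The expectation is over the arrival order and the coins of the algorithm.
\end{definition}

As for the randomized algorithms of \cite{ZNH}, the guarantee concerns expected utilities. For $K=1$ it is the usual competitive ratio.

The \emph{Nash point} of a compact convex set $\mathcal U\subseteq\mathbb R_+^K$ is the point $u\in\mathcal U$ that maximizes $\sum_j\ln u_j$, where the sum ranges over the coordinates that are not identically zero on $\mathcal U$. First-order optimality gives
\begin{equation}\label{eq:nash}
\sum_{j\in[K]}\frac{u'_j}{u_j}\le K\qquad\text{for all }u'\in\mathcal U .
\end{equation}

We write $i_t$ for the $t$-th arrival and $A_t=\{i_1,\dots,i_t\}$. The algorithm gives the agents independent random names and uses them to break ties. We condition on these names, so a solution computed for $A_t$ depends only on that set and not on its order.

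\section{\OMCS{} with General Inventories}\label{sec:general}

Our algorithm follows the relax-and-round framework. Its only parameter is the length $\tau\in[T-1]$ of an observation period.

\medskip\noindent\textbf{Algorithm 1} (\textsc{Prefix-Nash}). Reject the first $\tau$ agents. At each time $t>\tau$, do the following.
\begin{enumerate}
\item \emph{Relaxation phase.} Compute a solution $(\mathbf x^t,\mathbf y^t)$ of \eqref{eq:lp} on the agents $A_t$ whose utility vector $u^t$ is the Nash point among all such solutions.
\item \emph{Rounding phase.} Draw option $a$ with probability $y^t_{i_t,a}$. Then \emph{request} each resource $k$ with probability $x^t_{i_t,a,k}/y^t_{i_t,a}$. A request for $k$ selects one of its $B_k$ units uniformly at random, and it is \emph{granted} if that unit is still free.
\end{enumerate}

\subsection{Relaxation Phase: Nash Optima of Prefixes Are Fair on Average}
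The vector $u^t$ can be infinitely unfair for the full instance, because $A_t$ may contain no agent of some class. However, it is fair against the part of any allocation $\mathbf w$ that lies in $A_t$, and each piece of $\mathbf w$ lies there with probability $t/T$. The next lemma turns these two facts into a guarantee.

\begin{lemma}[Averaging]\label{lem:average}
Let $U_j=\sum_\pi b_{\pi,j}$, where $\pi$ ranges over a finite set and $b_{\pi,j}\ge0$. For finitely many indices $t$, let $c_t,q_t,\gamma_t>0$, let $u^t\in\mathbb R_+^K$ be a bounded random vector, and let $\mathcal E^t_\pi$ be events of probability at least $q_t$ such that
\begin{equation}\label{eq:hyp}
\E\Bigg[\sum_{j}\frac{\sum_\pi\one\{\mathcal E^t_\pi\}\,b_{\pi,j}}{u^t_j}\Bigg]\le\gamma_tK .
\end{equation}
If $\bar U_j\ge\sum_tc_t\,\E[u^t_j]$ for every $j$, then
\[
\frac1K\sum_j\frac{U_j}{\bar U_j}\le\Bigg(\sum_t\frac{c_tq_t^2}{\gamma_t}\Bigg)^{-1}.
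\]
\end{lemma}

The proof is given in Appendix~\ref{app:average}. It conditions separately on each piece of $\mathbf w$, so no utility needs to concentrate.

\subsection{Rounding Phase: The Fairness Guarantee}
Let $\mathcal H_t$ record the agents $i_t,\dots,i_T$ together with their options, requests and selected units. It determines the set $A_{t-1}$ but says nothing about its order. The next lemma is the availability bound of \cite{KRTV13}.

\begin{lemma}\label{lem:available}
Conditional on $\mathcal H_t$, each request at time $t>\tau$ is granted with probability at least $\tau/(t-1)$.
\end{lemma}

\begin{theorem}[\OMCS{} in Random Order]\label{thm:four}
With $\tau=\lceil T/2\rceil$, Algorithm 1 is $4$-\PF.
\end{theorem}

Both are proved in Appendix~\ref{app:four}. The relaxation is a convex program of size polynomial in the explicitly listed menus. If it is solved approximately, so that \eqref{eq:nash} holds with $(1+\epsilon)K$ in place of $K$, the guarantee becomes $4(1+\epsilon)$.

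With a single unit, it suffices to compare with one piece at a time, and fairness for any number of classes is no harder than the secretary problem.

\begin{corollary}[Single Unit]\label{cor:single}
If $m=B_1=1$, then Algorithm 1 with a suitable $\tau$ is $e$-\PF, and no smaller constant is possible.
\end{corollary}

\subsection{Optimality}
\begin{theorem}[Lower Bound]\label{thm:lower}
For $\beta<4$, no online algorithm is $\beta$-\PF. This holds even if resources are divisible, all inventories are $1$, and each agent has one valuation, wants one resource, and is credited to one of its labels.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. Each resource faces a secretary problem, in which the important agent is the one with the most labels. Most of those labels belong to classes that also have a far more valuable agent elsewhere. After a fraction $p$ of the input, a class with no better agent in sight really has none with probability only about $p$. The value of the resulting stopping problem is $\max_s\int_s^1\frac sp\cdot p\,dp=\frac14$.

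\section{\OMCS{} with Large Inventories}\label{sec:large}

With large inventories the observation period is unnecessary. Let $B=\min_kB_k$ and $\eta=B^{-1/3}$. \textbf{Algorithm 2} is Algorithm 1 with three changes. It sets $\tau=0$. At time $t$ it replaces $B_k$ in \eqref{eq:lp} by $(1-\eta)B_kt/T$. It grants a request whenever any unit of the resource remains.

\begin{theorem}[Large Inventories]\label{thm:large}
For $B>19^3$, Algorithm 2 is $\frac{2}{1-19B^{-1/3}}$-\PF. Conversely, for every $B$ and every $\beta<2$, no algorithm is $\beta$-\PF{} on all instances whose inventories are at least $B$.
\end{theorem}

The proof is given in Appendix~\ref{app:large}. The inventory needed does not grow with $K$ or $m$. Unlike the competitive ratio for total value, the fairness guarantee does not tend to $1$.

\section{Beyond Inventories and Additive Utilities}\label{sec:ext}

Suppose first that each agent reveals, for each resource $k$, a vector in a known finite-dimensional space, and that the recipients of $k$ must have linearly independent vectors. The last constraint of \eqref{eq:lp} is replaced by the corresponding matroid polytope. Inventories, nested caps, and transversal and graphic matroids all have such representations.

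\begin{theorem}[Linear Matroids]\label{thm:matroid}
There is a $4$-\PF{} algorithm for \OMCS{} with a linear matroid constraint on each resource.
\end{theorem}

This constant is optimal by Theorem~\ref{thm:lower}. Suppose next that the constraints are inventories, but each $U_j$ is a monotone submodular function of the set of allocated pieces, with $U_j(\emptyset)=0$. The seller can evaluate it on the pieces of agents that have arrived. One example is the number of accepted members of class $j$, capped at a quota.

\begin{theorem}[Submodular Utilities]\label{thm:submodular}
For monotone submodular class utilities, there is an algorithm that is $8$-\PF{} against all integral allocations.
\end{theorem}

We do not claim polynomial running time for these two extensions. Finally, a standard convexity argument shows that fairness has no additional cost when the input distribution is known and utilities are averaged over it.

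\begin{proposition}[Known Distributions]\label{prop:known}
Let the input have a known, finitely supported distribution. Suppose that for every $\lambda\in\mathbb R_+^K$, some online algorithm earns a $1/\alpha$ fraction of the expected offline optimum of $\sum_j\lambda_jU_j$. Then one online algorithm satisfies $\frac1K\sum_j\E[U_j(\mathbf w)]/\E[U_j(\mathbf x)]\le\alpha$ for every integral offline rule $\mathbf w$.
\end{proposition}

For independent agents with XOS valuations, one may take $\alpha=2$ \cite{FGL}. The proofs for this section are given in Appendix~\ref{app:ext}.

\section{Conclusion and Future Work}

Random arrival order removes the dependence of proportional fairness on the number of classes and on the range of valuations. The optimal guarantee is $4$ in general, $2$ in the limit of large inventories, and $e$ for a single unit.

Our lower bounds of $4$ and $2$ let the seller choose which label to credit. If every label is always credited, as in \cite{ZNH}, our upper bounds apply, but we determine the exact constant only for one unit. It also remains open whether a constant guarantee is possible for arbitrary matroids, which would strengthen the matroid secretary theorem, or for subadditive valuations.

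\begin{thebibliography}{99}
\bibitem{AD} S.~Agrawal and N.~R. Devanur. Fast algorithms for online stochastic convex programming. SODA, 2015.
\bibitem{BGH} S.~Banerjee, V.~Gkatzelis, S.~Hossain, B.~Jin, E.~Micha, and N.~Shah. Proportionally fair online allocation of public goods with predictions. arXiv:2209.15305, 2022.
\bibitem{BDL} K.~B\'erczi, S.~Dughmi, V.~Livanos, J.~A. Soto, and V.~Verdugo. The strong secretary conjecture is true for linear matroids. arXiv:2609.20797, 2026.
\bibitem{BJS} N.~Buchbinder, K.~Jain, and M.~Singh. Secretary problems via linear programming. Mathematics of Operations Research, 2014.
\bibitem{CDFS} J.~Correa, P.~D\"utting, F.~Fischer, and K.~Schewior. Prophet inequalities for i.i.d.\ random variables from an unknown distribution. EC, 2019.
\bibitem{Dyn} E.~B. Dynkin. The optimum choice of the instant for stopping a Markov process. Soviet Mathematics Doklady, 1963.
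\bibitem{FGL} M.~Feldman, N.~Gravin, and B.~Lucier. Combinatorial auctions via posted prices. SODA, 2015.
\bibitem{HMP} D.~Halpern, A.~Manohara, and A.~Psomas. Prophet inequalities beyond utilitarian social welfare. arXiv:2609.25424, 2026.
\bibitem{KRTV13} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. ESA, 2013.
\bibitem{KRTV14} T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. STOC, 2014.
\bibitem{KT} T.~Kesselheim and A.~T\"onnis. Submodular secretary problems: Cardinality, matching, and linear constraints. APPROX, 2017.
\bibitem{NSW} J.~Naor, A.~Srinivasan, and D.~Wajc. Online dependent rounding schemes for bipartite matchings, with applications. SODA, 2025.
\bibitem{PZ} D.~Panigrahi and I.~Zhang. The competitive ratio of online budgeted allocation is strictly smaller than $1-1/e$. arXiv:2610.41136, 2026.
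\bibitem{Sin} S.~Singla. The matroid secretary conjecture is true. arXiv:2609.14555, 2026.
\bibitem{YKK} Z.~Yang, R.~Kumar, and C.~Kroer. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469, 2026.
\bibitem{ZNH} F.~Zargari, H.~Nekouyan, L.~Hallett, B.~Sun, and X.~Tan. Online multi-class selection with group fairness guarantee. NeurIPS, 2025. arXiv:2510.21055.
\end{thebibliography}

\appendix

\section{Section~\ref{sec:general} Proofs}

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}
Suppose that $b_{\pi,j}>0$. By \eqref{eq:hyp}, $u^t_j>0$ almost surely on $\mathcal E^t_\pi$. The Cauchy--Schwarz inequality gives
\[
q_t^2\le\Pr[\mathcal E^t_\pi]^2\le\E[u^t_j]\cdot\E\bigg[\frac{\one\{\mathcal E^t_\pi\}}{u^t_j}\bigg].
\]
Multiply by $b_{\pi,j}/\E[u^t_j]$, sum over $\pi$ and $j$, and apply \eqref{eq:hyp}. With $d_t=q_t^2/\gamma_t$, this yields
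\begin{equation}\label{eq:one}
\frac1K\sum_j\frac{U_j}{\E[u^t_j]}\le\frac1{d_t}.
\end{equation}
Let $D=\sum_tc_td_t$. For each $j$ with $U_j>0$, a second application of Cauchy--Schwarz gives $D^2\le\bar U_j\sum_tc_td_t^2/\E[u^t_j]$. Together with \eqref{eq:one}, this implies
\[
\frac1K\sum_j\frac{U_j}{\bar U_j}\le\frac1{D^2}\sum_tc_td_t^2\cdot\frac1{d_t}=\frac1D. \tag*{$\square$}
\]

\subsection{Proofs of Lemma~\ref{lem:available}, Theorem~\ref{thm:four} and Corollary~\ref{cor:single}}\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:available}]
The requests at time $s$ depend only on $A_s$, $i_s$ and fresh coins. Hence, conditional on $\mathcal H_{s+1}$, the agent $i_s$ is uniform in $A_s$. A given unit of resource $k$ is therefore selected at time $s$ with conditional probability
\[
\frac1s\sum_{i\in A_s}\sum_a\frac{x^s_{i,a,k}}{B_k}\le\frac1s.
\]
Reveal the times $s=t-1,\dots,\tau+1$ in this order. The unit is never selected with probability at least $\prod_{s=\tau+1}^{t-1}(1-1/s)=\tau/(t-1)$.
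\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Conditional on $A_t$, the pieces requested at time $t$ have expected utility $u^t_j/t$ for class $j$. Lemma~\ref{lem:available} gives
\begin{equation}\label{eq:ct}
\E[U_j(\mathbf x)]\ge\sum_{t>\tau}c_t\,\E[u^t_j],\qquad c_t=\frac{\tau}{t(t-1)}.
\end{equation}
Fix a fractional allocation $\mathbf w$. For a piece $\pi=(i,a,k)$, let $b_{\pi,j}=v_{\pi,j}w_\pi$ and $\mathcal E^t_\pi=\{i\in A_t\}$, so that $q_t=t/T$. The restriction of $\mathbf w$ to $A_t$ is feasible, so \eqref{eq:nash} gives \eqref{eq:hyp} with $\gamma_t=1$. Finally,
\begin{equation}\label{eq:quarter}
\sum_{t>\tau}c_tq_t^2=\frac{\tau}{T^2}\sum_{t>\tau}\frac{t}{t-1}\ge\frac{\tau(T-\tau)}{T(T-1)}\ge\frac14,
\end{equation}
because $\tau(T-\tau)\ge(T^2-1)/4$. Lemma~\ref{lem:average} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Here $\sum_\pi w_\pi\le1$, so by linearity we may assume that $\mathbf w$ is a single piece. The sum in \eqref{eq:hyp} vanishes unless the agent of this piece is in $A_t$. We can thus take $\gamma_t=t/T$, which gives
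\[
\sum_{t>\tau}\frac{c_tq_t^2}{\gamma_t}=\frac\tau T\sum_{t>\tau}\frac1{t-1}.
\]
This is the success probability of the classical secretary rule, and it is at least $1/e$ for the best $\tau$ \cite{Dyn}.

For $K=1$, a $\beta$-\PF{} algorithm earns a $1/\beta$ fraction of the expected maximum of i.i.d.\ values from any unknown distribution. No constant fraction above $1/e$ is attainable for all $T$ in that problem \cite{CDFS}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first bound the value of a stopping problem, using the linear programming method of \cite{BJS}. A \emph{chain of height $h$} consists of agents of levels $1,\dots,h$, which arrive at independent uniform times in $[0,1]$. A stopping rule sees the level and time of each arrival, but does not know $h$.

\begin{lemma}\label{lem:chain}
Fix a stopping rule. Let $a_h(p)$ be the probability that it stops at level $h$, given that the height is $h$ and that level $h$ arrives at time $p$. Then for every $L$,
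\[
\sum_{h=1}^L\int_0^1p\,a_h(p)\,dp\le\frac{L+4}{4}.
\]
\end{lemma}

\begin{proof}
Let the height be $h$, and let level $h$ arrive at time $p$. Suppose that level $\ell<h$ arrives at time $s<p$. With probability $(1-s)^{h-1-\ell}$, no higher level has arrived by then. In that case the rule sees the same history as under height $\ell$, and it stops at $\ell$ with probability $a_\ell(s)$. Since it stops at most once,
\[
a_h(p)+\sum_{\ell<h}\int_0^p(1-s)^{h-1-\ell}a_\ell(s)\,ds\le1 .
\]
Put $\sigma(s)=\max\{s,\frac12\}$ and $a=\sum_{\ell\le L}a_\ell$. Replace $1-s$ by the smaller number $1-\sigma(s)$ and sum over $h\le L$. The coefficient of $a_\ell(s)$ in the integral becomes $(1-(1-\sigma)^{L-\ell})/\sigma$. Since $a_\ell\le1$ and $\sum_{\ell\le L}(1-\sigma)^{L-\ell}/\sigma\le4$, we obtain
\[
a(p)+\int_0^p\frac{a(s)}{\sigma(s)}\,ds\le L+4 .
\]
Integrate this against $y(p)=\max\{2p-1,0\}$, whose integral is $\frac14$. The coefficient of $a(s)$ is $y(s)+\sigma(s)^{-1}\int_s^1y$. It equals $(2s-1)+(1-s)=s$ for $s\ge\frac12$, and it equals $\frac12\ge s$ otherwise.
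\end{proof}

The following instance is used with $L=N$ here, and with $L=1$ in Appendix~\ref{app:large}.

\begin{definition}[Hard Instance]\label{def:hard}
Fix an integer $N\ge3$ and $L\in\{1,N\}$. Let $n,K,T$ be large integers, and put
\[
R=N^2,\qquad\rho=1-\frac2N,\qquad\zeta=\sum_{h=1}^LN^{-h},\qquad\Lambda=2KN.
\]
\begin{itemize}
\item \emph{Agents.} There are $R$ layers with $n$ chains each. Every chain has its own resource, of inventory $1$, and an independent height that equals $h\in[L]$ with probability $N^{-h}/\zeta$. Its highest agent is its \emph{top}. An agent of layer $r$ values only the resource of its chain, at $\Lambda^r$. An agent $i$ of level $\ell$ has \emph{mass} $\mu_i=\rho\zeta N^\ell/(nL)$ and an independent uniform arrival time $p_i\in[0,1]$.
\item \emph{Labels.} In each layer, the agents occupy consecutive intervals of lengths $\mu_i$, starting at $0$, in order of arrival. Each class $j$ independently draws a uniform $r_j\in[R]$ and independent uniform points $\xi_{j,r}\in[0,1]$. An agent of layer $r$ has label $j$ if $r\le r_j$ and $\xi_{j,r}$ lies in its interval. If moreover $r=r_j$, then $j$ is an \emph{owner} of the agent. The agent has one option for each label, which credits its value to that class alone.
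\item \emph{Order.} Agent $i$ is presented in position $\lceil p_iT\rceil$. Unused positions hold identical agents of value zero. If a second agent falls in the same position, the run halts.
\end{itemize}
\end{definition}

\noindent\textbf{Step 1: the input is in random order.}
Let $M_r(p)$ be the mass of layer $r$ that has arrived by time $p$. Let $\mathcal G$ be the event that $M_r(1)\le1$ for all $r$ and that all positions are distinct. Let $\mathcal G'\subseteq\mathcal G$ be the event that, in addition, $M_r(p)\le p+1/N$ for all $r$ and $p$.

The tops of a layer have expected total mass $\rho$. Hence $\E[M_r(1)]\le\rho N/(N-1)<1$ and $\E[M_r(p)]\le p$. Each $M_r(p)$ is an average of $n$ i.i.d.\ bounded variables and is monotone in $p$. The law of large numbers, applied on a finite grid of values of $p$, gives $\Pr[\mathcal G']=1-o(1)$. Here and below, $o(1)$ is a quantity that, for fixed $N$, is made arbitrarily small by choosing $n$ large and then $K$ and $T$ large.

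Fix heights with $M_r(1)\le1$ for all $r$. Then $\xi_{j,r}$ hits agent $i$ of layer $r$ with probability $\mu_i$, whatever the arrival times are. So the labels and the numbers $r_j$ are independent of the arrival times. Let $I$ consist of the heights, the labels and the numbers $r_j$. Conditional on $\mathcal G$ and $I$, the algorithm sees a fixed instance in uniformly random order.

Let $\mathcal T$ be the set of tops in the layers $r\le R-N$. For $i\in\mathcal T$, let $X_i$ indicate that $i$ receives the resource of its chain and is credited to an owner. Put
\[
W=\frac1R\sum_{i\in\mathcal T}\mu_iX_i .
\]
On $\mathcal G$ we have $W\le1$.

\medskip\noindent\textbf{Step 2: owners are hard to recognize.}
Condition on heights and times that satisfy $\mathcal G'$, and on the coins of the algorithm. Let $i\in\mathcal T$ be in layer $r$, and condition also on the labels of all agents up to and including $i$. This determines the class $j$, if any, to which $i$ is credited.

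Classes are independent, so only the observed occurrences of label $j$ affect the posterior of $r_j$. If $j$ has occurred in a layer above $r$, it is not an owner of $i$. Otherwise, the likelihood of $r_j=r+d$ is $\prod_{s=1}^d(1-M_{r+s}(p_i))$ times that of $r_j=r$. With $z=\min\{1,p_i+1/N\}$, the posterior probability that $r_j=r$ is therefore at most
\[
\frac1{\sum_{d=0}^{N-1}(1-z)^d}=z+\frac{(1-z)^N}{\sum_{d=0}^{N-1}(1-z)^d}\le p_i+\frac2N .
\]
It follows that
\begin{equation}\label{eq:W}
\E[W\one\{\mathcal G'\}]\le\frac1R\,\E\sum_{i\in\mathcal T}\mu_i\Big(p_i+\frac2N\Big)\one\{i\text{ receives the resource of its chain}\}.
\end{equation}

\noindent\textbf{Step 3: tops are hard to recognize.}
Fix one chain. Condition on the other chains, on all $r_j$ and $\xi_{j,r}$, and on the coins of the algorithm. The intervals are laid out in order of arrival. Hence the input up to time $p$ is a function of the levels and times of this chain's arrivals up to $p$, and the algorithm induces a stopping rule for the chain.

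The probability of height $h$ times the mass of level $h$ equals $\rho/(nL)$ for every $h$. By Lemma~\ref{lem:chain} with $L=N$, the chain contributes at most $\frac1n\big(\frac14+\frac3N\big)$ to the expected sum in \eqref{eq:W}. There are at most $Rn$ chains, so
\begin{equation}\label{eq:Wup}
\E[W\mid\mathcal G]\le\frac14+\frac3N+o(1).
\end{equation}

\noindent\textbf{Step 4: fairness forces $W$ to be large.}
Suppose that the algorithm is $\beta$-\PF, and condition on $\mathcal G$ and $I$. Let $n_i$ be the number of owners of $i\in\mathcal T$. Let $\mathbf w$ give each such $i$ its resource and divide the credit equally among its owners.

Consider an owner $j$ of an agent $i\in\mathcal T$ in layer $r$. It has $U_j(\mathbf w)=\Lambda^r/n_i$. It labels at most one agent in each layer, and none above $r$. Hence $\E[U_j(\mathbf x)]\le\Lambda^r(P_{i,j}+2/\Lambda)$, where $P_{i,j}$ is the probability that $i$ is served and credited to $j$. Let $P_i=\E[X_i\mid\mathcal G,I]$, which is the sum of $P_{i,j}$ over the owners of $i$. Since $2n_i/\Lambda\le1/N$, the inequality between the arithmetic and harmonic means gives
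\[
\beta\ge\sum_{i\in\mathcal T}\frac{n_i/K}{P_i+1/N}.
\]
By the Cauchy--Schwarz inequality,
\[
\Bigg(\sum_{i\in\mathcal T}\sqrt{\frac{\mu_i}R\cdot\frac{n_i}K}\Bigg)^2\le\beta\sum_{i\in\mathcal T}\frac{\mu_i}R\Big(P_i+\frac1N\Big)\le\beta\Big(\E[W\mid\mathcal G,I]+\frac1N\Big).
\]
As $K\to\infty$, $n_i/K\to\mu_i/R$ in probability. As $n\to\infty$, $\sum_{i\in\mathcal T}\mu_i/R\to\rho(1-1/N)$ in probability. Averaging over $I$ gives
\begin{equation}\label{eq:Wlow}
\rho^2\Big(1-\frac1N\Big)^2-o(1)\le\beta\Big(\E[W\mid\mathcal G]+\frac1N\Big).
\end{equation}
Combining \eqref{eq:Wup} with \eqref{eq:Wlow} and letting $N\to\infty$ yields $\beta\ge4$.

\medskip\noindent\textbf{Divisible resources.}
On these instances a fractional algorithm can be rounded without loss, as in \cite{ZNH}. Suppose that it gives an agent a fraction $x$ of its resource after a fraction $z$ has been used. If the resource is still free, serve the agent with probability $x/(1-z)$, and select a label in proportion to its fractional credit. All expected utilities are preserved, so the same bound applies.\hfill$\square$

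\section{Section~\ref{sec:large} Proofs}\label{app:large}

\subsection{Proof of Theorem~\ref{thm:large}: Upper Bound}
Conditional on $\mathcal H_{s+1}$, resource $k$ is requested at time $s$ with probability at most $(1-\eta)B_k/T$. Conditional on $\mathcal H_t$, the number of earlier requests is thus stochastically dominated by a binomial variable with mean at most $(1-\eta)B_k$. By Chebyshev's inequality, it reaches $B_k$ with probability at most $1/(\eta^2B_k)\le\eta$. Hence $\E[U_j(\mathbf x)]\ge\sum_tc_t\E[u^t_j]$ with $c_t=(1-\eta)/t$.

Fix $\mathbf w$, write $w_{i,k}=\sum_aw_{i,a,k}\le1$, and consider a time $t$ with $p=t/T>4\eta$. For $\pi=(i,a,k)$, let $b_{\pi,j}=v_{\pi,j}w_\pi$ and
\[
\mathcal E^t_\pi=\Big\{i\in A_t\ \text{ and }\ \sum_{i'\in A_t}w_{i',k}\le(1+\eta)pB_k\Big\}.
\]
Since $(1-2\eta)(1+\eta)\le1-\eta$, the allocation with entries $(1-2\eta)w_\pi\one\{\mathcal E^t_\pi\}$ is feasible at time $t$. By \eqref{eq:nash}, condition \eqref{eq:hyp} holds with $\gamma_t=1/(1-2\eta)$.

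Conditional on $i\in A_t$, the sum $Z=\sum_{i'\in A_t\setminus\{i\}}w_{i',k}$ has mean at most $pB_k$. Its variance is also at most $pB_k$, because its terms lie in $[0,1]$ and are pairwise nonpositively correlated. Since $\eta pB_k\ge2$, the event $\mathcal E^t_\pi$ can fail only if $Z$ exceeds its mean by $\eta pB_k/2$. This has probability at most $4/(\eta^2pB_k)\le4\eta/p$. We may therefore take $q_t=p-4\eta$.

Note that $q_t^2/p\ge p-8\eta$, and that $p-8\eta<0$ at the omitted times. Consequently,
\[
\sum_{t>4\eta T}\frac{c_tq_t^2}{\gamma_t}\ge(1-\eta)(1-2\eta)\,\frac1T\sum_{t=1}^T\Big(\frac tT-8\eta\Big)\ge\frac{1-19\eta}{2}.
\]
Lemma~\ref{lem:average} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:large}: Lower Bound}
Use Definition~\ref{def:hard} with $L=1$ and all inventories equal to $B$. Steps 1, 2 and 4 of Appendix~\ref{app:lower} use no upper bound on the inventories. Each layer has total mass $\rho\le1$ and $\E[p_i]=\frac12$, so \eqref{eq:W} gives $\E[W\mid\mathcal G]\le\frac12+\frac2N+o(1)$. Substituting this in \eqref{eq:Wlow} and letting $N\to\infty$ yields $\beta\ge2$.\hfill$\square$

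\section{Section~\ref{sec:ext} Proofs}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:matroid}}
Generate requests as in Algorithm 1, with $\tau=\lceil T/2\rceil$. We show that each request at time $t$ can be granted with probability exactly $c=\tau/(t-1)$. Then \eqref{eq:ct} holds, and the rest of the proof of Theorem~\ref{thm:four} is unchanged.

Fix a resource and let $z_i$ be the vector of agent $i$. Let $F$ be the span of the vectors of the agents that have received the resource. Following \cite{BDL}, we maintain the invariant that after time $t\ge\tau$,
\begin{equation}\label{eq:inv}
\E[\dim(F\cap V)\mid A_t=A]\le(1-\tau/t)\dim V
\end{equation}
for every set $A$ of $t$ agents and every subspace $V$. It holds at $t=\tau$, when $F=\{0\}$.

Fix $A$ with $|A|=t>\tau$. Let $\E_i$ and $\Pr_i$ refer to the law of $F$ after time $t-1$, given $A_{t-1}=A\setminus\{i\}$. The algorithm can compute this law from $A$. By induction, $\E_i\dim(F\cap V)\le(1-c)\dim V$. Let $x_i$ be the probability that $i$ requests the resource when it arrives last in $A$. The matroid polytope gives $\sum_{i:z_i\in V}x_i\le\dim V$.

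For each $i$ with $x_i>0$, we seek granting probabilities $g_i(F)\in[0,1]$ such that $\E_i[g_i(F)]=c$ and $g_i(F)=0$ whenever $z_i\in F$. These conditions define a polytope. It is nonempty because the invariant for the line $\langle z_i\rangle$ gives $\Pr_i[z_i\notin F]\ge c$. Adding a vector $z_i\notin F$ raises $\dim(F\cap V)$ by one exactly when $z_i\in F+V$. So \eqref{eq:inv} becomes
\begin{equation}\label{eq:step}
\frac1t\sum_{i\in A}\phi_i(V)\le\Big(1-\frac\tau t\Big)\dim V,
\end{equation}
where
\[
\phi_i(V)=\E_i\big[\dim(F\cap V)+x_i\,g_i(F)\one\{z_i\in F+V\}\big].
\]
Only finitely many of these linear inequalities are distinct.

Suppose that no point of the polytope satisfies them all. By separation and compactness, some nonnegative integer combination of them is violated at every point. Regard this combination as a multiset of subspaces, and replace any incomparable pair $V,V'$ by $V\cap V'$ and $V+V'$. This preserves the right side. It does not decrease the left side, because $V\mapsto\dim(F'\cap V)$ is supermodular for every updated span $F'$. It also increases the sum of the squared dimensions. The process therefore ends with a chain of subspaces whose summed inequality is violated at every point. Add $\{0\}$ to this chain.

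The events $\{z_i\notin F+V\}$ are nested along the chain. Let $g_i$ place its mass $c$ on the smallest of these events first, then on the next, and so on. This is a point of the polytope, and for each $V$ in the chain,
\[
\E_i\big[g_i(F)\one\{z_i\in F+V\}\big]=\max\big\{0,\ {\textstyle\Pr_i}[z_i\in F+V]-(1-c)\big\}.
\]
If $z_i\notin V$, then
\begin{align*}
{\textstyle\Pr_i}[z_i\in F+V]&=\E_i\dim\big(F\cap(V+\langle z_i\rangle)\big)-\E_i\dim(F\cap V)\\
&\le(1-c)(\dim V+1)-\E_i\dim(F\cap V),
\end{align*}
and hence $\phi_i(V)\le(1-c)\dim V$. If $z_i\in V$ or $x_i=0$, then $\phi_i(V)\le(1-c)\dim V+cx_i$. The left side of \eqref{eq:step} is thus at most $(1-c+c/t)\dim V=(1-\tau/t)\dim V$ for every $V$ in the chain. This is a contradiction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:submodular}}
Take $\tau=\lceil T/2\rceil$. At time $t>\tau$, compute a lottery over integral allocations of $A_t$ whose expected utility vector $u^t$ is the Nash point. Draw an allocation $Z_t$ from it, and let $i_t$ request its own pieces $Q_t\subseteq Z_t$. Grant requests as in Algorithm 1, so that Lemma~\ref{lem:available} still holds.

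Fix a class $j$. Let $Q_{>t}=\bigcup_{s>t}Q_s$ and $f_t=\E[U_j(Q_{>t})]$. Given $A_t$, $Z_t$ and $Q_{>t}$, the agent $i_t$ is uniform in $A_t$. By submodularity and monotonicity, the expected marginal value of $Q_t$ over $Q_{>t}$ is at least $(U_j(Z_t)-U_j(Q_{>t}))/t$. Hence $f_{t-1}\ge(1-1/t)f_t+\E[u^t_j]/t$. Iterating gives $f_\tau\ge\sum_{t>\tau}c_t\E[u^t_j]$, with $c_t$ as in \eqref{eq:ct}.

List the requested pieces from latest to earliest. Their marginal values in this order sum to $U_j(Q_{>\tau})$. The marginal value of a piece requested at time $t$ is determined by $\mathcal H_t$, and the piece is granted with conditional probability at least $\tau/(t-1)\ge\frac12$. By submodularity, the granted pieces are worth at least the sum of their marginal values. So $\E[U_j(\mathbf x)]\ge f_\tau/2$.

Finally, order the pieces of an integral allocation $\mathbf w$, and let $b_{\pi,j}$ be the marginal value of $\pi$ in this order. These numbers sum to $U_j(\mathbf w)$, and every subset of $\mathbf w$ is worth at least the sum of its $b_{\pi,j}$. So \eqref{eq:hyp} holds with the events used for Theorem~\ref{thm:four} and with $\gamma_t=1$. Lemma~\ref{lem:average} with coefficients $c_t/2$, together with \eqref{eq:quarter}, gives the guarantee $8$.\hfill$\square$

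\subsection{Proof of Proposition~\ref{prop:known}}
The expected utility vectors of randomized online algorithms form a polytope. Run an algorithm that attains its Nash point $u$.

If $u_j=0$, then no online algorithm gives class $j$ positive utility. The hypothesis applied to $U_j$ alone then shows that $\E[U_j(\mathbf w)]=0$. Put $\lambda_j=0$ for these classes and $\lambda_j=1/u_j$ for the others. By hypothesis, some online algorithm has an expected utility vector $u'$ with $\sum_j\lambda_j\E[U_j(\mathbf w)]\le\alpha\sum_j\lambda_ju'_j$. By \eqref{eq:nash}, the right side is at most $\alpha K$.\hfill$\square$

\end{document}
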